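\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nota}[thm]{Notation}

\newcommand{\tr}{\mathsf{t}}
\newcommand{\fa}{\mathsf{f}}
\newcommand{\KS}[1]{\mathsf{KS#1}}
\newcommand{\SKS}{\mathsf{SKS}}
\newcommand{\BV}{\mathsf{BV}}
\newcommand{\dn}[1]{\mathsf{#1}{\downarrow}}
\newcommand{\up}[1]{\mathsf{#1}{\uparrow}}
\newcommand{\sw}{\mathsf{s}}
\newcommand{\rw}{\rightsquigarrow}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\PHP}{\mathrm{FPHP}}
\newcommand{\seq}[1]{\langle #1\rangle}

\begin{document}

\title[Regrouping Conjunctions in Deep Inference]{Regrouping Conjunctions in Deep Inference:\\ From Resolution to Frege}
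\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kahramano\u{g}ullar{\i} reduced the nondeterminism of deep inference proof search by placing interaction, laziness and depth conditions on the switch rule, with the aim of keeping the short proofs of deep inference. We determine what these conditions cost in classical propositional logic. The answer depends on one operation, \emph{regrouping}, which treats several conjuncts of a larger conjunction as one formula. Suppose that contraction does not regroup and that atomic cut is available. Then the four switch rules with the depth condition give systems polynomially equivalent to resolution on DNF tautologies, and the other four give systems polynomially equivalent to Frege. Without cut the two groups remain exponentially separated, and the lower bound applies to his system of invertible rules. With unrestricted contraction, all three conditions can be circumvented at polynomial cost. As in his definition, the two units count as dual atoms in these statements.

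The same method shows that deleting associativity of conjunction from the standard system $\SKS$ lowers it from Frege to resolution, on DNF tautologies with right-bracketed terms. With atomic cut and on DNF tautologies, a constant number of parallel rounds of regrouping corresponds to constant-depth Frege. Polynomial-size proofs of the functional pigeonhole principle need $\Omega(n/\log n)$ regroupings.
\end{abstract}

\maketitle

\section*{Introduction}

In deep inference \cite{Gug07,BT01}, a rule may rewrite any part of a formula. This makes the cut-free systems for classical logic unusually efficient. They are exponentially faster than the cut-free sequent calculus \cite{BG09}, and they have polynomial-size proofs of the functional pigeonhole principle \cite{Jer09,Das15}, which is hard for resolution and for bounded-depth Frege systems. With a cut rule on atoms they are as strong as Frege systems \cite{BG09}. However, a search procedure has to choose among a very large number of rule instances.

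Many of these choices come from the switch rule, which, read from conclusion to premise, is
\[
[U\vee(R\wedge T)]\ \rw\ ([U\vee R]\wedge T).
\]
Kahramano\u{g}ullar{\i} \cite{Kah14} studied three conditions on it. \emph{Interaction} asks that $U$ and $R$ contain dual atoms, \emph{laziness} that $U$ is not a disjunction, and \emph{depth} that $R$ is not a conjunction. The conditions generate a lattice of eight rules, and he proved that each gives a complete system for multiplicative linear logic and for classical logic. By attaching contraction to the most restricted switch, he also obtained a classical system in which all rules are invertible. The purpose of that work is to prune the search while keeping the short proofs. For classical logic, it establishes a polynomial simulation of the cut-free sequent calculus and observes that the short proofs of Statman's tautologies survive the conditions on switch. It does not determine what happens to short proofs in general.

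We answer this question. Call a step a \emph{regrouping} if it switches into, or contracts, a conjunction that is a proper part of a larger conjunction. The depth condition excludes regrouping switches, and the invertible system has no regrouping contractions either. Our main tool is the following.

\begin{quote}
\emph{A proof of a DNF with $L$ steps and no regrouping, with or without atomic cuts, yields a resolution refutation of its negation with $O(L^2)$ clauses.}
\end{quote}

The formulae in the proof may have any size and any alternation depth, and the rules may be applied at any depth. For conclusions that are not in DNF, the statement holds for a definitional clause form. The idea is to label each conjunct with a literal that records what the conjunct originally stood for. A subformula then determines a clause, made of the labels around it and the negated labels of its own conjuncts. Switch, contraction and weakening only weaken these clauses, and the removal of a proved conjunct resolves two of them. The surrounding labels play the role of the ancestor literals of model elimination \cite{Lov68}. A regrouping creates a conjunct for which no label is available, and we show that it can be treated as a cut on a new extension variable.

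This leads to the following results. As in \cite{Kah14}, the units true and false count as dual atoms in the interaction condition.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If contraction does not regroup and atomic cut is present, the switch lattice has exactly two levels. The four systems with the depth condition are equivalent to resolution on DNF tautologies, and the other four are equivalent to Frege. The two groups are exponentially separated also without cut, and the invertible system needs exponentially many steps on tautologies that have polynomial-size cut-free proofs. With unrestricted contraction, all eight systems are polynomially equivalent (Theorem~\ref{thm:lattice}).
\item The standard system $\SKS$ without associativity of conjunction is equivalent to resolution on DNF tautologies with right-bracketed terms (Theorem~\ref{thm:sks}).
\item A proof of size $S$ with $m$ regroupings yields a resolution refutation of length $O(S^{m+2})$ (Theorem~\ref{thm:count}). With atomic cut and on DNF tautologies, constantly many parallel rounds of regrouping have the strength of constant-depth Frege (Theorem~\ref{thm:rank}).
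\end{enumerate}

Associativity is usually placed among the equations of a deep inference system, on the ground that it involves no real choice \cite{BG09}. Result (2) shows that the whole gap between resolution and Frege depends on this equation. The results also differ from earlier ones that involve a notion of depth. Das \cite{Das11} bounded the depth at which rules are applied and showed that the speed-up survives. Pudl\'ak \cite{Pud21} characterized bounded-depth Frege by a deep inference calculus with formulae of bounded depth. We bound neither of these quantities. For the upper bounds we adapt known arguments of Bruscoli and Guglielmi, Je\v{r}\'abek, and Das, which are credited where they are used.

We close with two limits of the interaction condition. If the units are not allowed to witness interaction, then a polynomial-time translation into lazy interacting proofs would give polynomial-size circuits for factoring Blum integers. In the logic $\BV$, imposing interaction on both switch and the seq rule destroys completeness.

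\section{Classical Logic with Deep Inference}

We follow the presentation of \cite[Section~3]{Kah14}.

\begin{defi}
An \emph{atom} is a literal or one of the \emph{units} $\tr,\fa$. The dual of an atom $a$ is $\bar a$, where $\bar\tr=\fa$. \emph{Structures} are built from atoms by disjunction $[R\vee T]$ and conjunction $(R\wedge T)$, modulo associativity and commutativity. There are no equations for units. The \emph{size} of a structure is its number of atom occurrences, and $\bar R$ is the De Morgan dual of $R$.

Every structure is the disjunction of one or more non-disjunctions, its \emph{disjuncts}. \emph{Conjuncts} are defined dually. An occurrence of a conjunction $R$ is \emph{partial} if it appears as $S(R\wedge T)$ for some context $S\{\ \}$ and structure $T$, and it is \emph{maximal} otherwise. A \emph{term} is a conjunction of one or more distinct literals, and a \emph{DNF} is a disjunction of terms.
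\end{defi}

\begin{nota}
We read rules in the direction of proof search. Thus $R\rw T$ is the rule with conclusion $S\{R\}$ and premise $S\{T\}$, for any context $S\{\ \}$. A \emph{proof} of $F$ is a chain $F\rw\cdots\rw\tr$ in which the redex of each step is indicated. Its \emph{length} is the number of steps, and its \emph{size} is the sum of the sizes of its structures. A system \emph{p-simulates} another if proofs of the second can be translated in polynomial time into proofs of the first with the same conclusion. Systems that p-simulate each other are \emph{p-equivalent}.
\end{nota}

\begin{defi}
The system $\KS{u}$ has the rules
\[
\begin{array}{ll@{\qquad}ll}
\dn{ai}: & [a\vee\bar a]\rw\tr & \dn{u_1}: & [R\vee\fa]\rw R\\
\sw: & [U\vee(R\wedge T)]\rw([U\vee R]\wedge T) & \dn{u_2}: & (R\wedge\tr)\rw R\\
\dn{w}: & R\rw\fa & \dn{u_3}: & [\tr\vee\tr]\rw\tr\\
\dn{c}: & R\rw[R\vee R] & \dn{u_4}: & (\fa\wedge\fa)\rw\fa .
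\end{array}
\]
\emph{Atomic cut} is the rule $\up{ai}:\ \fa\rw(p\wedge\bar p)$, where $p$ is a variable.
\end{defi}

\begin{defi}[\cite{Kah14}]
An instance of $\sw$ is
\begin{enumerate}[label=(\roman*)]
\item \emph{interacting} if $U$ contains an atom whose dual occurs in $R$;
\item \emph{lazy} if $U$ is a conjunction or an atom other than $\fa$;
\item \emph{deep} if $R$ is a disjunction or an atom other than $\tr$.
\end{enumerate}
Imposing the conditions named by the initials gives the systems $\KS{l}$, $\KS{i}$, $\KS{li}$, $\KS{d}$, $\KS{dl}$, $\KS{di}$ and $\KS{dli}$.
\end{defi}

\begin{defi}
A \emph{regrouping} is an instance of $\sw$ or $\dn{c}$ in which $R$ is a partial conjunction. Its \emph{width} is the number of conjuncts of $R$. For each of the eight systems $\KS{x}$ above, $\KS{x}^\circ$ is obtained by removing the regrouping instances of $\dn{c}$.
\end{defi}

\begin{exa}
The step $[U\vee(a\wedge b\wedge c)]\rw([U\vee a]\wedge b\wedge c)$ is deep when $a$ is a literal. The step to $([U\vee(a\wedge b)]\wedge c)$ is a regrouping of width two. Among the $2^k-2$ choices of $R$ in a conjunction with $k$ conjuncts, all but $k$ regroup.
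\end{exa}

\begin{rem}\label{rem:inv}
Proofs in $\KS{d}^\circ$ contain no regrouping. The invertible system at the end of \cite[Section~3]{Kah14} replaces switch and contraction by the rule $[U\vee(R\wedge T)]\rw[U\vee([U\vee R]\wedge T)]$, subject to all three conditions. It also uses the rule $[a\vee\bar a\vee R]\rw\tr$. Each of its steps consists of at most three steps of $\KS{dli}^\circ$.
\end{rem}

We often \emph{pad} a structure, $R\rw[R\vee R]\rw[R\vee\fa]$, and \emph{delete} a disjunct, $[R\vee T]\rw[R\vee\fa]\rw R$. Padding regroups only if $R$ is a partial conjunction. Deletion never regroups.

\begin{defi}
A \emph{clause} is a finite set of atoms, in which $\fa$ is ignored. It is \emph{trivial} if it contains $\tr$ or two dual literals. A clause $E$ \emph{follows} from clauses $C,C'$, not necessarily distinct, if $C\subseteq E\cup\{h\}$ and $C'\subseteq E\cup\{\bar h\}$ for some atom $h$. A \emph{derivation} from a set of clauses $\mathcal C$ is a sequence in which each clause is trivial, includes a member of $\mathcal C$, or follows from earlier clauses. A \emph{refutation} is a derivation of the empty clause, and $\rho(\mathcal C)$ is the least length of a refutation. A \emph{resolution proof} of a DNF $F$ is a refutation of the clauses of $\bar F$.
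\end{defi}

This is resolution with weakening and trivial axioms, and these additions do not shorten refutations. Indeed, suppose that a nontrivial $E$ follows from $C,C'$. If $h$ is a unit or one of $C,C'$ is trivial, then $E$ includes one of $C,C'$. So, by induction, every nontrivial clause can be replaced by a subclause obtained by ordinary resolution. Derivations are preserved when we substitute atoms for variables, and when we add a fixed set of atoms to every clause.

For $n\ge2$, the \emph{functional pigeonhole principle} is the following DNF, where $0\le i,i'\le n$ and $1\le j,j'\le n$:
\[
\PHP_n=\bigvee_i(\bar p_{i1}\wedge\dots\wedge\bar p_{in})\ \vee\bigvee_{j,\ i<i'}(p_{ij}\wedge p_{i'j})\ \vee\bigvee_{i,\ j<j'}(p_{ij}\wedge p_{ij'}).
\]
We use these known results.

\begin{thm}\label{thm:known}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Frege systems are p-equivalent to the tree-like sequent calculus with cut. For fixed $d$, depth-$d$ Frege proofs translate in polynomial time into tree-like sequent proofs with formulae of depth $d+O(1)$ \cite{CR79,Kra94}.
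\item Frege systems are p-equivalent to $\SKS$ and to $\mathsf{SKSg}$, of which $\KS{u}\cup\{\up{ai}\}$ is a subsystem \cite{BG09}.
\item $\PHP_n$ has Frege proofs of size polynomial in $n$ \cite{Bus87}.
\item Resolution proofs of $\PHP_n$ have length $2^{\Omega(n)}$ \textup{(\cite{Hak85}; see \cite{Raz02} for the functional version)}. For each $d$ there is $\varepsilon>0$ such that its depth-$d$ Frege proofs have size $2^{\Omega(n^\varepsilon)}$ \cite{PBI93,KPW95}.
\end{enumerate}
\end{thm}

\section{Deep Switch and Resolution}

\subsection{Reading Structures as Clauses}

We represent a structure by a labelled tree that retains some of the brackets erased by associativity.

\begin{defi}
An \emph{item} is an atom or a \emph{product}, which is a multiset of at least two boxes. A \emph{box} is a nonempty multiset of items together with an atom, its \emph{head}. A \emph{diagram} is a box with head $\fa$. It \emph{represents} the structure obtained by reading boxes as disjunctions and products as conjunctions, ignoring the heads.

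For an occurrence $X$ of an item in a diagram, let $\Gamma(X)$ be the set of heads of all the boxes that enclose it. The \emph{clause of $X$} is
\[
\cl(X)=\begin{cases}
\Gamma(X)\cup\{\bar a\} & \text{if $X$ is the atom $a$,}\\
\Gamma(X)\cup\{\bar h_1,\dots,\bar h_k\} & \text{if $X$ is a product of boxes with heads $h_1,\dots,h_k$.}
\end{cases}
\]
We write $\cl(D)$ for the set of clauses of all the items of a diagram $D$, at any depth.
\end{defi}

A diagram of a structure of size $s$ has fewer than $2s$ items and fewer than $2s$ boxes. The only diagram of $\tr$ has one item, whose clause is empty.

\begin{defi}
A box of a product is \emph{transparent} if its only item is a product. The \emph{end boxes} of a product are the non-transparent boxes reached from it by passing only through transparent boxes.
\end{defi}

\begin{rem}\label{rem:shape}
No item represents a disjunction, and a box of a product represents a conjunction exactly when it is transparent. Hence, in any diagram:
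\begin{enumerate}[label=(\alph*)]
\item every occurrence of a substructure, other than a partial conjunction, is represented by some of the items of a single box;
\item a maximal conjunction is represented by a product whose end boxes represent its conjuncts.
\end{enumerate}
\end{rem}

\begin{defi}
Given $F$, take the diagram of $F$ without transparent boxes. Inside it, give the head $a$ to each box of a product whose only item is the atom $a$, and give distinct new variables as heads to the other boxes of products. The set of clauses of this diagram is the \emph{clause form} $\Cl(F)$.
\end{defi}

This is a variant of the usual definitional clause form of $\bar F$ \cite{Tse68,PG86}. An assignment that falsifies $F$ satisfies $\Cl(F)$ when each new variable is given the value of its box. If $F$ is a DNF, there are no new variables, and $\Cl(F)$ consists of the clauses of $\bar F$ and trivial clauses.

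\begin{exa}
For $F=[(a\wedge b)\vee\bar a\vee\bar b]$, the nontrivial clauses are $\{\bar a,\bar b\}$, $\{a\}$ and $\{b\}$. Consider the proof
\[
F\rw[([\bar a\vee a]\wedge b)\vee\bar b]\rw[(\tr\wedge b)\vee\bar b]\rw[b\vee\bar b]\rw\tr .
\]
The first $\tr$ appears in the box with head $a$, so its clause is $\{a\}$. Removing that box resolves $\{a\}$ with $\{\bar a,\bar b\}$. The result $\{\bar b\}$ is the clause of the item $b$ in $[b\vee\bar b]$, and the last step resolves it with $\{b\}$.
\end{exa}

\subsection{The Simulation by Resolution}

Write $D\rhd D'$ if there is a set $Z$ of at most two clauses of $D$ such that each clause of $D'$ can be derived, in at most two steps, from $Z$ and one further clause of $D$. Call a change of a diagram \emph{free} if every clause of the new diagram is trivial or includes a clause of the old one. A free change is an instance of $\rhd$.

\begin{lem}\label{lem:step}
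Let $P\rw P'$ be a step of $\KS{u}\cup\{\up{ai}\}$ that is not a regrouping, and let $D$ represent $P$. Then $D\rhd D'$ for some diagram $D'$ of $P'$.
\end{lem}

\begin{proof}
We locate the redex by Remark~\ref{rem:shape} and distinguish the following cases.
\begin{enumerate}[leftmargin=*]
\item The rule is $\dn{c}$, $\dn{u_1}$ or $\dn{u_3}$, or it is $\dn{w}$ and its redex is not a partial conjunction. We duplicate or remove items of one box, and for $\dn{w}$ we insert the item $\fa$. The clause of $\fa$ contains $\tr$, so the change is free.

\item The rule is $\sw$. Some box contains items that represent $U$ and a product that represents $(R\wedge T)$. Since $R$ is not a conjunction, it is represented by an end box of this product. We move the items of $U$ into that end box. This only enlarges the sets $\Gamma(X)$, so the change is free.

\item The rule is $\up{ai}$. We replace the item $\fa$ by a product of two boxes, one containing $p$ with head $p$ and one containing $\bar p$ with head $\bar p$. The three new clauses are trivial.

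\item The rule is $\dn{u_4}$, or it is $\dn{w}$ on a partial conjunction. Then a maximal conjunction is replaced by $\fa$ or by some $(\fa\wedge T)$. In the first case we replace its product by the item $\fa$. In the second we replace it by a product of two boxes, one containing $\fa$ with head $\fa$ and one representing $T$ with head $\tr$. Every new clause contains $\tr$.

\item The rule is $\dn{ai}$. Two items $a,\bar a$ of one box have clauses $\Gamma\cup\{\bar a\}$ and $\Gamma\cup\{a\}$, which we take as $Z$. We replace them by the item $\tr$, whose clause $\Gamma$ follows from $Z$.

\item The rule is $\dn{u_2}$. Some product $X$ has a box, with head $h$, whose only item is $\tr$. This item has the clause $\Gamma(X)\cup\{h\}$. Let $Z$ consist of this clause and $\cl(X)$, and let $h_1,\dots,h_k$ be the heads of the other boxes of $X$. Then
\[
C=\Gamma(X)\cup\{\bar h_1,\dots,\bar h_k\}
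\]
follows from $Z$. If $k\ge2$, we remove the box of $\tr$, and $C$ is the only new clause. If $k=1$, we replace $X$ by the items of its remaining box. Let $Y$ be an item at any depth in that box, and let $E$ be its new clause. Its old clause is $E\cup\{h_1\}$. Since $\Gamma(X)\subseteq E$, we also have $C\subseteq E\cup\{\bar h_1\}$. So $E$ follows in a second step.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:main}
Let $F$ have a proof of length $L$ in $\KS{u}\cup\{\up{ai}\}$ without regroupings. Then $\rho(\cl(D))\le2(L+1)^2$ for every diagram $D$ of $F$. In particular, $\rho(\Cl(F))\le2(L+1)^2$, and the refutation can be computed from the proof in polynomial time.
\end{thm}

\begin{proof}
Lemma~\ref{lem:step} gives $D=D_0\rhd D_1\rhd\dots\rhd D_L$, where $D_L$ represents $\tr$. We keep only the clauses that are needed. Let $N_L$ consist of the empty clause. Given $N_i\subseteq\cl(D_i)$, let $N_{i-1}$ consist of the set $Z$ for $D_{i-1}\rhd D_i$ and the one further clause for each member of $N_i$. Then $|N_{L-j}|\le2j+1$. We list $N_0$ and derive $N_1,\dots,N_L$ in turn. This is a refutation with at most $2\sum_{j=0}^L(2j+1)=2(L+1)^2$ clauses. The diagrams are linear in the size of the structures they represent, so the construction takes polynomial time.
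\end{proof}

The converse holds under all the restrictions at once.

\begin{prop}\label{prop:res}
$\KS{dli}^\circ\cup\{\up{ai}\}$ p-simulates resolution on DNF tautologies.
\end{prop}

\begin{proof}
Take an ordinary resolution refutation of $\bar F$. Starting from $F$, we add the dual term of each derived clause as a new disjunct. For a resolution step, we copy the two terms $(x\wedge A)$ and $(\bar x\wedge B)$ and continue with
\begin{equation}\label{eq:link}
[(x\wedge A)\vee(\bar x\wedge B)]\rw([x\vee(\bar x\wedge B)]\wedge A)\rw([x\vee\bar x]\wedge B\wedge A)\rw^*(A\wedge B).
\end{equation}
If a literal $\ell$ now occurs twice, we add a disjunct $(\bar\ell\wedge\ell)$ by padding and $\up{ai}$, and continue with
\begin{align*}
[(\ell\wedge\ell\wedge C)\vee(\bar\ell\wedge\ell)]
&\rw([(\ell\wedge\ell\wedge C)\vee\bar\ell]\wedge\ell)
\rw([(\ell\wedge\ell\wedge C)\vee\bar\ell\vee\bar\ell]\wedge\ell)\\
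&\rw^*([\ell\vee\bar\ell]\wedge[\ell\vee\bar\ell]\wedge C\wedge\ell)\rw^*(C\wedge\ell).
\end{align*}
When $A$, $B$ or $C$ is absent, the unnecessary steps are omitted. Each switch moves a literal or a conjunction next to a literal whose dual it contains, so it is deep, lazy and interacting. Only disjuncts are contracted. The empty clause yields the disjunct $\tr$, and we delete the other disjuncts.
\end{proof}

\subsection{Removing Associativity from $\SKS$}

Regrouping can also be excluded by changing the equations and leaving the rules alone.

\begin{defi}
The structures of $\SKS^-$ are formulae modulo commutativity of both connectives and associativity of disjunction. Its rules are those of $\SKS$ \cite{BT01,BG09}. They are $\dn{ai}$, $\up{ai}$, the unrestricted $\sw$, the rules
\begin{gather*}
\dn{aw}:\ a\rw\fa,\qquad \up{aw}:\ \tr\rw a,\qquad \dn{ac}:\ a\rw[a\vee a],\qquad \up{ac}:\ (a\wedge a)\rw a,\\
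\mathsf m:\ ([A\vee C]\wedge[B\vee E])\rw[(A\wedge B)\vee(C\wedge E)],
\end{gather*}
and the four unit rules in both directions. A term is \emph{right-bracketed} if it has the form $(\ell_1\wedge(\ell_2\wedge\cdots(\ell_{k-1}\wedge\ell_k)\cdots))$.
\end{defi}

Adding associativity of conjunction to $\SKS^-$ gives $\SKS$, which is p-equivalent to Frege.

\begin{thm}\label{thm:sks}
$\SKS^-$ is p-equivalent to resolution on DNF tautologies with right-bracketed terms. A proof of length $L$ of such a DNF yields a refutation of length at most $2(L+1)^2$.
\end{thm}

\begin{proof}
We use diagrams in which every product has two boxes, following the brackets. Every substructure is then represented by items of a single box, and the structure $R$ of any switch is represented by a box. So the cases of Lemma~\ref{lem:step} apply, and they keep products binary. It remains to check the additional rules.

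The rule $\mathsf m$ is a duplication followed by removals of items. The converses of $\dn{u_1}$, $\dn{u_3}$ and $\dn{u_4}$ are treated as in cases (1) and (4). For $\up{aw}$, the clause of the new item $a$ includes that of the old item $\tr$. For $R\rw(R\wedge\tr)$, we put the items of $R$ into a new box with head $\fa$ and put $\tr$ into a new box with head $\tr$. All these changes are free. For $\up{ac}$, the product and its two atoms have clauses
\[
\Gamma\cup\{\bar h_1,\bar h_2\},\qquad\Gamma\cup\{h_1,\bar a\},\qquad\Gamma\cup\{h_2,\bar a\},
\]
from which $\Gamma\cup\{\bar a\}$ follows in two steps. Hence the proof of Theorem~\ref{thm:main} applies to any initial choice of heads.

In a right-bracketed term, give the box of $\ell_i$ the head $\ell_i$. For $i\le k-2$, give the box of $(\ell_{i+1}\wedge\cdots)$ the head $\bar\ell_i$. The innermost product has the clause $\{\bar\ell_1,\dots,\bar\ell_k\}$, and the other clauses are trivial. So we obtain a refutation of $\bar F$.

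Conversely, the construction of Proposition~\ref{prop:res} works with arbitrarily bracketed terms. A switch to a literal becomes a sequence of switches along the path to that literal. A term is contracted recursively by $(A\wedge B)\rw^*([A\vee A]\wedge[B\vee B])$ followed by $\mathsf m$. It is weakened recursively by $(A\wedge B)\rw^*(\fa\wedge\fa)\rw\fa$.
\end{proof}

\section{Regrouping and Proof Complexity}

\subsection{Regrouping as a Hidden Cut}

A regrouping needs a box for the partial conjunction $R$, and the diagram may have none. We create one with a new head $e$, and give the rest of the conjunction the head $\bar e$.

\begin{defi}
Let $H_1,\dots,H_k$ be clauses, and let $e,c_1,\dots,c_k$ be distinct variables that do not occur in them. The corresponding \emph{extension of width $k$} consists of the clauses
\[
\{\bar e\}\cup H_i,\qquad\{\bar h,c_i\}\quad(h\in H_i),\qquad\{\bar c_1,\dots,\bar c_k,e\},
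\]
for $1\le i\le k$. We call $e,c_1,\dots,c_k$ its \emph{new variables}.
\end{defi}

These clauses hold when $c_i$ is read as $\bigvee H_i$ and $e$ as $\bigwedge_i c_i$.

\begin{lem}\label{lem:regroup}
Let $P\rw P'$ be a regrouping of width $k$, let $P$ have size $s$, and let $D$ represent $P$. There are a diagram $D'$ of $P'$ and an extension $\mathcal E$ of width $k$, with fresh new variables, such that all of $\cl(D')$ can be derived from $\cl(D)\cup\mathcal E$ in $O(s^2)$ steps.
\end{lem}

\begin{proof}
Let the product $X$ represent the maximal conjunction $(R\wedge T)$, and let $B_1,\dots,B_k$ be the end boxes of $X$ that represent the conjuncts of $R$. Let $H_i$ be the set of heads of the boxes on the path from $X$ to $B_i$, including $B_i$. These sets determine $\mathcal E$. Replace $X$ by a product of two boxes:
\begin{itemize}
\item $B_R$ has head $e$. It contains the product of $B_1,\dots,B_k$, with the head of each $B_i$ changed to $c_i$.
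\item $B_T$ has head $\bar e$. It contains $X$, with the contents of each $B_i$ replaced by $\tr$.
\end{itemize}

We derive the new clauses. The outer product has a trivial clause, as it contains $e$ and $\bar e$. The clause of the product in $B_R$ includes $\{\bar c_1,\dots,\bar c_k,e\}$. If an item inside the relabelled $B_i$ has the new clause $E$, then $c_i\in E$, and its old clause is included in $E\cup H_i$. We obtain $E$ by resolving with $\{\bar h,c_i\}$ for each $h\in H_i$, in fewer than $2s$ steps. In $B_T$, the clause of the $i$-th new $\tr$ includes $\{\bar e\}\cup H_i$, and every other clause includes an old one.

The box $B_T$ represents $(\tr\wedge\dots\wedge\tr\wedge T)$. We remove the $k$ new units by $k$ applications of case (6) of Lemma~\ref{lem:step} inside $B_T$, at a cost of $O(s)$ steps each. The resulting diagram represents $P$, and $R$ is represented by the box $B_R$. A switch now moves the items of $U$ into $B_R$, and a contraction duplicates the item of $B_R$. Both changes are free.
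\end{proof}

\begin{lem}\label{lem:elim}
If $\mathcal E$ is an extension of width $k$ whose new variables do not occur in $\mathcal C$, then $\rho(\mathcal C)\le(k+1)\,\rho(\mathcal C\cup\mathcal E)$.
\end{lem}

\begin{proof}
Take a refutation of $\mathcal C\cup\mathcal E$ and fix $i$. Substitute $\fa$ for $e$ and $c_i$, substitute $\tr$ for the other $c_j$, and add $H_i$ to every clause. All the clauses of $\mathcal E$ become trivial, so we have a derivation of $H_i$ from $\mathcal C$. In one more copy of the refutation, substitute $\tr$ for all the new variables. Each clause of $\mathcal E$ becomes trivial or one of the $H_i$. The $k+1$ copies together refute $\mathcal C$.
\end{proof}

\begin{thm}\label{thm:count}
Let $F$ have a proof of size $S$ in $\KS{u}\cup\{\up{ai}\}$ with $m$ regroupings, of widths $k_1,\dots,k_m$. Then
\[
\rho(\Cl(F))\ \le\ O(S^2)\prod_{j=1}^m(k_j+1)\ \le\ O(S^{m+2}),
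\]
with absolute implied constants.
\end{thm}

\begin{proof}
Applying Lemmas~\ref{lem:step} and~\ref{lem:regroup} along the proof gives a refutation of $\Cl(F)\cup\mathcal E_1\cup\dots\cup\mathcal E_m$ of length $O(S^2)$. The new variables of $\mathcal E_j$ occur neither in $\Cl(F)$ nor in the earlier extensions. So Lemma~\ref{lem:elim} removes $\mathcal E_m,\dots,\mathcal E_1$ in this order. Finally, $k_j+1\le S$.
\end{proof}

By Theorem~\ref{thm:known}(d), we obtain the following.

\begin{cor}
Polynomial-size proofs of $\PHP_n$ in $\KS{u}\cup\{\up{ai}\}$ contain $\Omega(n/\log n)$ regroupings.
\end{cor}

\subsection{The Two Levels of the Switch Lattice}

We now show that either kind of regrouping recovers the full strength of $\KS{u}$. The proof builds a structure that interacts with everything and uses it to satisfy the side conditions.

\begin{prop}\label{prop:junk}
Both $\KS{li}^\circ$ and $\KS{dli}$ p-simulate $\KS{u}$.
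\end{prop}

\begin{proof}
Let $\Pi$ be a proof of $F$ in $\KS{u}$. Every literal of $\Pi$ occurs in $F$. A literal whose dual does not occur in $F$ is never used by $\dn{ai}$, so we may weaken it in $F$ and replace it by $\fa$ throughout $\Pi$. Thus we assume that the literals of $F$ are closed under duality. We also assume that the disjuncts of $F$ include neither $\tr$ nor two dual literals, since otherwise $F$ has an immediate proof.

We first derive $F\rw^*[J\vee F]$ in $\KS{dli}^\circ$, where $J$ is a conjunction of size linear in that of $F$ which contains $\tr$, $\fa$ and all the literals of $F$.

If $\tr$ occurs in $F$, let $J$ start as a copy of a disjunct containing it. Otherwise $F$, being valid, contains dual literals $a,\bar a$. Make copies $A$ and $B$ of disjuncts containing $a$ and $\bar a$, respectively. Switch $B$ along the path to $a$ in $A$, one conjunct at a time, until $B$ and $a$ are disjuncts of the same disjunction. Then switch $a$ along the path to $\bar a$ in $B$, and apply $\dn{ai}$. These switches satisfy all three conditions. Since $A$ and $B$ are not both literals, the result is a conjunction containing $\tr$, which we take as $J$.

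Pad a conjunct of $J$ that contains $\tr$, and call the result $Q$. For each disjunct of $F$ that is a conjunction, make a copy, pad one of its conjuncts, and switch the copy into $Q$. This switch interacts through $\fa$ and $\tr$. Each literal disjunct of $F$ now has its dual in $Q$, so a copy of it can be switched into $Q$ as well. This completes $J$, which contains the dual of every atom of $\Pi$.

Next we claim that, for any line $S\{R\}$ of $\Pi$, both systems derive
\begin{equation}\label{eq:deliver}
[J\vee S\{R\}]\rw^*[J\vee S[J\vee R]].
\end{equation}
Copy $J$ and move the copy towards $R$. To enter a conjunct, pad it, switch $J$ into it, and remove the padding. In the end either $J$ is next to $R$, or $R$ is a partial conjunction and $J$ is next to $(R\wedge T)$. In the second case, $\KS{li}^\circ$ finishes with one lazy interacting switch. In $\KS{dli}$ we may pad $R$, after which this switch is also deep.

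We now follow $\Pi$ in the context $[J\vee\{\ \}]$. For a regrouping contraction of $R$, apply \eqref{eq:deliver}, contract $R$, which has become a disjunct, and delete the copy of $J$. For a switch, use \eqref{eq:deliver} to reach $[U\vee([J\vee R]\wedge T)]$. Each disjunct of $U$ other than $\fa$ enters $[J\vee R]$ by a deep lazy interacting switch. A disjunct $\fa$ is removed outside and recreated inside by padding $J$. Then delete the copy of $J$. The other steps of $\Pi$ are unchanged, and at the end we delete $J$ from $[J\vee\tr]$. Each step of $\Pi$ costs polynomially many steps on structures of polynomial size.
\end{proof}

For a structure $F$, let $K(F)$ be the disjunction of the terms $(p\wedge\bar p)$ over the variables $p$ of $F$. The next two statements adapt arguments of \cite{BG09,Jer09,Das15}. We include the proofs because the unit rules of $\KS{u}$ go in only one direction.

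\begin{lem}\label{lem:cutterms}
A Frege proof of a unit-free structure $F$ can be translated in polynomial time into a $\KS{u}$ proof of $[F\vee K(F)]$.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:known}(a), we may start from a tree-like one-sided sequent proof with cut, whose formulae are unit-free and use only the variables of $F$. Read sequents as disjunctions. The conjunction rule becomes
\[
[U\vee V\vee(A\wedge B)]\rw^*([U\vee A]\wedge[V\vee B])\rw^*(\tr\wedge\tr)\rw\tr .
\]
The same derivation reduces identity axioms to $\dn{ai}$, and the disjunction and structural rules are immediate. For a cut on $G$, we pad, derive $\fa\rw^*(G\wedge\bar G)$, and proceed as for the conjunction rule. For a literal $G$, this derivation is $\up{ai}$. Otherwise $G$ or $\bar G$ is some $(A\wedge B)$, and by induction
\[
\fa\rw[\fa\vee\fa]\rw^*[(A\wedge\bar A)\vee(B\wedge\bar B)]\rw(A\wedge[\bar A\vee(B\wedge\bar B)])\rw(A\wedge B\wedge[\bar A\vee\bar B]).
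\]
Finally, place the resulting proof in the context $[\{\ \}\vee K(F)]$. Replace each $\up{ai}$ by copying the required term of $K(F)$, switching it next to the redex $\fa$, and applying $\dn{u_1}$. Delete $K(F)$ at the end.
\end{proof}

\begin{prop}\label{prop:php}
$\PHP_n$ has $\KS{u}$ proofs of size polynomial in $n$.
\end{prop}

\begin{proof}
Let $F=\PHP_n$. Theorem~\ref{thm:known}(c) and Lemma~\ref{lem:cutterms} give a polynomial-size proof of $[F\vee K(F)]$. Mark the positive literal of each term of $K(F)$, together with all the copies made of it in this proof. Replace each marked $p_{ij}$ by the conjunction $P_{ij}$ of $n-1$ copies of $p_{ij}$. Only the instances of $\dn{ai}$ on marked literals become invalid. We repair them by $[P_{ij}\vee\bar p_{ij}]\rw^*\tr$, contracting $\bar p_{ij}$ and switching a copy to each conjunct.

It remains to produce the disjuncts $(\bar p_{ij}\wedge P_{ij})$ from $F$. Copy $(\bar p_{i1}\wedge\dots\wedge\bar p_{in})$. For each $j'\ne j$, apply \eqref{eq:link} with a copy of $(p_{ij}\wedge p_{ij'})$, which replaces $\bar p_{ij'}$ by $p_{ij}$.
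\end{proof}

\begin{thm}\label{thm:lattice}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item With $\up{ai}$ added, each of $\KS{d}^\circ$, $\KS{dl}^\circ$, $\KS{di}^\circ$ and $\KS{dli}^\circ$ is p-equivalent to resolution on DNF tautologies.
\item The systems $\KS{u}^\circ$, $\KS{l}^\circ$, $\KS{i}^\circ$ and $\KS{li}^\circ$, and the eight systems with unrestricted contraction, are all p-equivalent. With $\up{ai}$ added, each is p-equivalent to Frege on unit-free tautologies.
\item $\PHP_n$ has polynomial-size cut-free proofs in the systems of (ii). Its proofs have length $2^{\Omega(n)}$ in the systems of (i), with or without $\up{ai}$, and in the invertible system of \cite{Kah14}.
\end{enumerate}
\end{thm}

\begin{proof}
The systems of (i) lie between $\KS{dli}^\circ$ and $\KS{d}^\circ$, so Theorem~\ref{thm:main} and Proposition~\ref{prop:res} apply.

Each system of (ii) is contained in $\KS{u}$ and contains $\KS{li}^\circ$ or $\KS{dli}$, so Proposition~\ref{prop:junk} applies. With $\up{ai}$, each derives $F\rw^*[F\vee K(F)]$, and therefore p-simulates Frege by Lemma~\ref{lem:cutterms}. The converse is Theorem~\ref{thm:known}(b).

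The upper bound in (iii) follows from (ii) and Proposition~\ref{prop:php}. The lower bound follows from Theorems~\ref{thm:main} and~\ref{thm:known}(d), together with Remark~\ref{rem:inv}.
\end{proof}

\subsection{Rounds of Regrouping and Frege Depth}

Between the two levels lie the proofs that regroup many times, but in few parallel stages.

\begin{defi}
A \emph{round} selects any number of distinct maximal conjunctions in a structure, possibly nested. It writes each as $(R\wedge T)$, with $R$ a conjunction, and pads this $R$ to obtain $([R\vee\fa]\wedge T)$. A proof has \emph{rank} at most $d$ if it consists of steps of $\KS{d}^\circ\cup\{\up{ai}\}$ and at most $d$ rounds.
\end{defi}

Any regrouping can be replaced by a round, a step that does not regroup, and $\dn{u_1}$. A bound on the rank does not bound the depth of the structures.

\begin{thm}\label{thm:rank}
Fix $d$. On DNF tautologies, Frege proofs of depth $2d+O(1)$ p-simulate proofs of rank at most $d$, and proofs of rank $d+O(1)$ p-simulate Frege proofs of depth $d$.
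\end{thm}

\begin{proof}
Take a proof of $F$ of size $S$ and rank at most $d$. Construct the refutation of $\Cl(F)\cup\mathcal E_1\cup\dots\cup\mathcal E_m$ of length $O(S^2)$ as in Theorem~\ref{thm:count}. Substitute $\bigvee H_i$ for each $c_i$ and $\bigwedge_i\bigvee H_i$ for each $e$, recursively.

For a given maximal conjunction, the construction of Lemma~\ref{lem:regroup} reads and alters only the heads of its end boxes and of the transparent boxes leading to them. These sets of boxes are disjoint for distinct maximal conjunctions. So the sets $H_i$ used in a round consist of heads that were present before the round. Each round therefore adds at most two to the depth of the substituted heads, and multiplies their size by at most $2S^2$.

After the substitution, every clause of an extension is a tautology with a polynomial-size proof by identity axioms and introduction rules. Every resolution step is a cut or a weakening. We obtain a Frege proof of $F$ of depth $2d+O(1)$ and size $S^{O(d+1)}$.

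For the converse, Theorem~\ref{thm:known}(a) gives a tree-like one-sided sequent proof of $F$ with formulae of depth $d'=d+O(1)$. We take these formulae to be unit-free and in negation normal form, with connectives of any arity at least two. We take the axioms to be atomic and the contexts to be shared. Define $\ell^+=\ell$ for literals, and
\[
\Big(\bigvee_iG_i\Big)^+=[G_1^+\vee\dots\vee G_k^+],\qquad
\Big(\bigwedge_iG_i\Big)^+=[(G_1^+\wedge\dots\wedge G_k^+)\vee\fa].
\]
Every $G^+$ is a literal or a disjunction, so a switch into it is deep. Put $K_G=(G^+\wedge\bar G^+)$, where $\bar G^+$ means $(\bar G)^+$. Note that $K_G=K_{\bar G}$.

We first pad the terms of $F$ to obtain $F^+$. Then we add a disjunct $K_G$ for every subformula $G$ of a cut formula, in order of depth. For a literal we use $\up{ai}$. For $G=\bigwedge_iG_i$, we copy $K_{G_1},\dots,K_{G_k}$ and combine them by repeating the two deep switches
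\[
[(A\wedge W)\vee(G_i^+\wedge\bar G_i^+)]\rw(A\wedge[W\vee(G_i^+\wedge\bar G_i^+)])\rw(A\wedge G_i^+\wedge[W\vee\bar G_i^+]),
\]
where $A=(G_1^+\wedge\dots\wedge G_{i-1}^+)$ and $W=[\bar G_1^+\vee\dots\vee\bar G_{i-1}^+]$. This gives $(G_1^+\wedge\dots\wedge G_k^+\wedge\bar G^+)$, and padding the conjunction of its first $k$ conjuncts gives $K_G$. One round does this for all formulae of the same depth, so $d'$ rounds suffice.

Let $K$ be the disjunction of all the $K_G$. By induction on the sequent proof, $[K\vee G_1^+\vee\dots\vee G_r^+]\rw^*\tr$ in $\KS{d}^\circ$ for each of its sequents $\vdash G_1,\dots,G_r$. Axioms, disjunction rules and structural rules need only $\dn{ai}$ and the contraction and deletion of disjuncts. For a conjunction rule, remove the padding of the principal formula and switch a copy of the rest of the disjunction into each conjunct. Then apply the induction hypothesis and $\dn{u_2}$. For a cut on $G$, treat a copy of $K_G$ in the same way. The resulting proof has polynomial size.
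\end{proof}

By Theorem~\ref{thm:known}(d), the lower bound of Theorem~\ref{thm:lattice} extends as follows.

\begin{cor}
For every $d$ there is $\varepsilon>0$ such that proofs of $\PHP_n$ of rank at most $d$ have size $2^{\Omega(n^\varepsilon)}$.
\end{cor}

\section{Limits of the Interaction Condition}

\subsection{Interaction between Literals}

The proof of Proposition~\ref{prop:junk} uses the duality of $\tr$ and $\fa$. A search procedure might prefer to count only literals. Call a switch \emph{strict} if it is lazy and $U$ contains a literal whose dual occurs in $R$.

Frege systems have \emph{feasible interpolation} if every proof of $A(\vec x,\vec z)\vee B(\vec y,\vec z)$, with $\vec x,\vec y,\vec z$ disjoint, has a circuit of polynomially related size that takes values for $\vec z$ and selects one of $A,B$ that is then valid. Bonet, Pitassi and Raz \cite{BPR00} showed that this would imply that Blum integers can be factored by polynomial-size circuits.

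\begin{prop}
Suppose that $\KS{u}$ proofs of unit-free structures can be translated in polynomial time into $\KS{u}$ proofs in which all switches are strict. Then Frege systems have feasible interpolation.
\end{prop}

\begin{proof}
Substitute the values of $\vec z$ and simplify away the units. If $A$ or $B$ becomes a unit, the selection is immediate. Otherwise we have a Frege proof of $[A\vee B]$, where $A$ and $B$ are unit-free and share no variable. Lemma~\ref{lem:cutterms} and the assumed translation give a proof of $[A\vee K(A)\vee B\vee K(B)]$ with strict switches.

We colour each disjunct of each line by $A$ or $B$, so that it implies its colour and uses only the variables of its colour. For the conclusion this is clear, since the terms of $K(A)$ and $K(B)$ are unsatisfiable. A step within one disjunct passes its colour to the resulting disjuncts. Copies keep their colours, a new disjunct $\fa$ takes either colour, and the step $[\tr\vee\fa]\rw\tr$ counts as a deletion. The only other steps that combine disjuncts are $\dn{ai}$ on literals and switch. Each combines exactly two disjuncts that share a variable, so these have the same colour, which the result inherits. The colour of the last line $\tr$ is valid, and we have computed it in polynomial time.
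\end{proof}

\subsection{Interaction and the Seq Rule}

The extension of the interaction condition to the non-commutative rule of $\BV$ is considered in \cite{Kah06a,Kah06b} and left open in \cite{Kah14}. The structures of $\BV$ \cite{Gug07} are built from literals by par $[R,T]$, copar $(R,T)$ and seq $\seq{R;T}$. All three are associative with a common unit $\circ$, and the first two are commutative. A proof rewrites a structure to $\circ$ by the rules $[a,\bar a]\rw\circ$, switch, and
\[
\dn{q}:\quad[\seq{R;U},\seq{T;V}]\rw\seq{[R,T];[U,V]}.
\]
Call a switch \emph{interacting} if its parts $U$ and $R$ contain dual literals. Call an instance of $\dn{q}$ \emph{interacting} if each of the pairs $R,T$ and $U,V$ either has the unit as a member or consists of two structures containing dual literals. In particular, $[R,V]\rw\seq{R;V}$ is always allowed.

\begin{prop}
The structure
\[
P=[\,\seq{[b,\seq{a;c}];d;e},\ \seq{\bar a;\bar b;[\bar d,\seq{\bar c;\bar e}]}\,]
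\]
is provable in $\BV$, but it has no proof in which all instances of switch and $\dn{q}$ are interacting.
\end{prop}

\begin{proof}
We have $[b,\seq{a;c}]\rw\seq{[b,a];c}\rw\seq{a;b;c}$, and similarly $[\bar d,\seq{\bar c;\bar e}]\rw^*\seq{\bar c;\bar d;\bar e}$. The two resulting chains cancel by $\dn{q}$ and the rule for dual literals.

Write $x<y$ if $x$ precedes $y$ in a seq. This relation is transitive, and the rules preserve it between surviving literals. Each literal of $P$ occurs once. So no line of a proof of $P$ has $x<\bar x$, for any literal $x$. No line has both $x<y$ and $\bar y<\bar x$ either. To see this, suppose by symmetry that $[x,\bar x]$ is removed before $[y,\bar y]$. At that moment $x$ and $\bar x$ have the same relations to all other literals, which gives $\bar y<y$.

Consider the first step that changes $P$. There is no copar and no substructure $[x,\bar x]$, so this step is a $\dn{q}$ at one of the three pars. At the outer par, $R$ and $T$ are initial segments of the two seqs, and they must have the same variables. The possible sets of variables are $\emptyset$, $abc$, $abcd$, $abcde$ on the left and $\emptyset$, $a$, $ab$, $abcde$ on the right. The two common choices do not change $P$.

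The inner pars contain no dual literals. So an interacting step there produces one of $\seq{b;a;c}$, $\seq{a;c;b}$, $\seq{\bar d;\bar c;\bar e}$ and $\seq{\bar c;\bar e;\bar d}$. These conflict with $\bar a<\bar b$, $\bar b<\bar c$, $c<d$ and $d<e$, respectively.
\end{proof}

\section{Discussion}

For classical logic, the three conditions on switch have different costs. Laziness and interaction through units preserve proof size up to a polynomial. The depth condition does so too when contraction can recreate the regroupings that it forbids. Once contraction is controlled, as in the invertible system, every resolution lower bound becomes a lower bound on the number of proof steps, up to a square root. A deep inference prover that is to improve superpolynomially on resolution must therefore search over regroupings. By Lemma~\ref{lem:regroup}, this is a search for extension variables, even in a system without cut. Theorems~\ref{thm:count} and~\ref{thm:rank} give two parameters by which such a search can be widened gradually.

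Some questions remain. Our simulation of resolution uses atomic cut to merge repeated literals, and we have not determined whether the cut-free system $\KS{d}^\circ$ p-simulates resolution. The two directions of Theorem~\ref{thm:rank} differ by a factor of two in depth. For $\BV$, our example shows that a complete restriction of the seq rule must sometimes interleave two structures that have no dual literals. In that example the required order can be read from the positions of their duals, which suggests where to look for a complete condition.

\end{document}
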